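# A Representer Theorem for networks with a limited complexity in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minimization of a regularized empirical error over kernel networks with \(n\) hidden units, free centers and unrestricted output weights is studied for \(m\) data in a high dimension \(d\). It is shown that this nonconvex problem has a Representer Theorem of its own. If \(5^kd^{k-1}\le n\ll\min(m,d^k)\) and \(m\ll d^{k+1}\), then its infimum and all its near argminima agree asymptotically with those of the convex problem for the kernel truncated at degree \(k\). This holds for Gaussian and dot-product kernels, for inputs satisfying a logarithmic Sobolev inequality and, with Lipschitz losses, for all bounded outputs at once. The rate is sharp. As applications, the limit of the infimum is computed, and the least norm with which \(n\) units can fit random outputs is determined up to constants.

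## 1 Introduction

Supervised learning looks for a function that agrees with a sample \((x_1,y_1),\dots,(x_m,y_m)\in\mathbb R^d\times\mathbb R\) and is regular enough to be trusted on new inputs. Regularization theory [12] combines the two requirements in the functional
\[
\mathcal E(f)=\frac1m\sum_{i=1}^mV(f(x_i),y_i)+\gamma\|f\|_K^2 ,
\]
where \(V\) is a loss function and \(\|\cdot\|_K\) is the norm of a reproducing kernel Hilbert space (RKHS). By the Representer Theorem [9], the argminimum is a network with \(m\) hidden units \(K(\cdot,x_i)\).

Networks used in practice have fewer units, and their centers are free to move. Kůrková and Sanguineti [15], [16] therefore asked what is achieved by minimizing \(\mathcal E\) over networks with \(n\) units. They bounded the excess over the global minimum by means of the Maurey–Jones–Barron theorem. For Lipschitz losses, an excess of order \(1/(\gamma n)\), up to a logarithm, follows from [23]. Nyström methods [1], [20] work with about as many units as the effective dimension of the kernel.

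These estimates leave open the usual high-dimensional setting. There \(m\) is polynomial in \(d\), and kernel regression attains its optimal prediction error with \(\gamma=\lambda/m\) for a constant \(\lambda\) [11]. Both \(1/\gamma\) and the effective dimension are then of order \(m\), so the estimates say nothing for \(n\ll m\). Precise asymptotics are known for linearized networks, whose inner parameters stay at or near random values [11], [17], [18]. With free centers the problem is nonconvex, and once \(nd\gg m\), counting parameters puts no limit on what the network can fit.

We solve the problem asymptotically in this range. Let \(K_k\) be the kernel obtained by truncating the power series of \(K\) at degree \(k\), and let \(n\ge5^kd^{k-1}\). For Lipschitz losses we prove that the infimum over networks with \(n\) units differs from the minimum of the convex problem for \(K_k\) by
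\[
O\Big(\frac nm+\frac n{d^k}+\frac m{d^{k+1}}\Big),
\]
and that every near argminimum is close to the solution given by the Representer Theorem for \(K_k\). For the square loss the same holds up to logarithms, under mild further assumptions. So limiting the number of units has the effect of truncating the kernel. The Lipschitz result covers the whole range \(m/d\ll n\ll m\), except for the transitions at which \(n\) has the exact order of an integer power of \(d\).

We also determine the trade-off between network size and the stabilizer. If \(d^\ell\ll m\ll d^{\ell+1}\) and \(n\gg m/d\), the least squared RKHS norm of a network fitting random signs on the sphere has order \(m\max(1,d^\ell/n)\). It was known that about \(m/d\) perceptrons suffice for fitting [5], and that the squared RKHS norm must be at least of order \(m\) [10]. The law of robustness [6], [7], [24] is a trade-off for the Lipschitz constant. For the Gaussian kernel it bounds the squared norm from below only by about \(m/n\). The main new step is a maximal inequality (Proposition 3.2) that extends the isoperimetric estimate of Bubeck and Sellke [7] from deviations from a constant to deviations from a polynomial of any fixed degree.

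Section 2 fixes the setting. Section 3 shows that on a high-dimensional sample, networks with a limited complexity behave as weighted polynomials. Section 4 derives the Representer Theorem for such networks, and Section 5 applies the results to noisy data.

## 2 Preliminaries

Let \(d\ge2\) and let \(B\) be the closed unit ball of \(\mathbb R^d\). For a set \(G\) of functions, \(\mathrm{span}_nG\) consists of the linear combinations of at most \(n\) of its elements. For a functional \(\Phi\), \(\operatorname{argmin}_\varepsilon(M,\Phi)\) is the set of \(f\in M\) with \(\Phi(f)<\inf_M\Phi+\varepsilon\). A tensor \(S\) of order \(j\) has the Frobenius norm \(\|S\|_F\) and the injective norm
\[
\|S\|_\vee=\sup_{u_1,\dots,u_j\in B}|\langle S,u_1\otimes\dots\otimes u_j\rangle|\le\|S\|_F .
\]
We say that \(S\) has *rank at most \(n\)* if it is a linear combination of \(n\) tensors of the form \(u^{\otimes j}\).

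Let \(h(t)=\sum_{j\ge0}c_jt^j\), where all \(c_j>0\) and \(\sum_jc_j=1\). Let \(\Omega\supseteq B\) be a subset of \(\mathbb R^d\) on which \(h(|x|^2)<\infty\). Let \(w:\Omega\to(0,\infty)\) be continuous, with \(1/A\le w\le A\) on \(B\) and \(w=1\) on the unit sphere. We consider
\[
K(x,u)=w(x)w(u)h(x\cdot u),\qquad G_K=\{K(\cdot,u):u\in\Omega\}.
\]
Dot-product kernels correspond to \(w=1\). The Gaussian kernel \(e^{-\beta|x-u|^2/2}\) corresponds to \(\Omega=\mathbb R^d\), \(h(t)=e^{\beta(t-1)}\) and \(w(x)=e^{\beta(1-|x|^2)/2}\).

The RKHS \(\mathcal H_K\) consists of the functions
\[
f(x)=w(x)\sum_{j\ge0}\sqrt{c_j}\,\langle S_j,x^{\otimes j}\rangle,\qquad \|f\|_K^2=\sum_j\|S_j\|_F^2<\infty, \tag{1}
\]
with uniquely determined symmetric tensors \(S_j\). The unit \(K(\cdot,u)\) has \(S_j=w(u)\sqrt{c_j}\,u^{\otimes j}\). Hence for \(f\in\mathrm{span}_nG_K\), every \(S_j\) has rank at most \(n\).

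We write \(f=f_{\le k}+f_{>k}\) for the orthogonal splitting of (1) into the terms with \(j\le k\) and \(j>k\). The functions with \(f_{>k}=0\) form the RKHS \(\mathcal H_k\) of the *truncated kernel*
\[
K_k(x,u)=w(x)w(u)\sum_{j\le k}c_j(x\cdot u)^j .
\]

The inputs \(x_1,\dots,x_m\) are independent with a common distribution \(\mu\) on \(B\). We assume that \(\mu\) has mean zero and satisfies the logarithmic Sobolev inequality
\[
\operatorname{Ent}_\mu(\varphi^2)\le\frac{2\rho}d\int|\nabla\varphi|^2d\mu
\]
for all locally Lipschitz \(\varphi\). Examples are the uniform distributions on the sphere and on the ball, with \(\rho=2\), and centered Gaussian distributions with covariance at most \((\rho/d)I\), conditioned on \(B\). Two standard consequences are
\[
\operatorname{Var}_\mu\varphi\le\frac\rho d\int|\nabla\varphi|^2d\mu,\qquad
\mu\{x:|x\cdot u|>t\}\le2e^{-dt^2/(2\rho)}\quad(u\in B). \tag{2}
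\]
We also use second-order concentration [3, Corollary 2.2]. If \(\varphi\) is \(C^2\), has mean zero, and its Hessian has operator norm at most \(d/(2\rho)\) on \(B\), then
\[
\log\int e^\varphi d\mu\le\frac{2\rho}d\int|\nabla\varphi|^2d\mu . \tag{3}
\]

Besides symmetrization and the contraction principle [4, Chapter 11], three general facts are needed.

- **(a)** Any \(s\ge p\) real polynomials of degree at most \(r\) in \(p\) variables have at most \((8ers/p)^p\) sign patterns (Warren's theorem, in the form given in [13]).
- **(b)** Suppose that a family of sets has VC dimension \(D\), and that the symmetric difference of any two members has probability at least \(\epsilon\). Then the family has at most \(e(D+1)(2e/\epsilon)^D\) members [14].
- **(c)** If \(Z=\sup_\varphi\sum_i\varphi(x_i)\) for a countable class of functions with values in \([0,1]\), then \(\Pr(Z>2\mathbb EZ+t)\le e^{-t}\). This follows from [4, Theorem 6.12], since \(Z\) is self-bounding.

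All suprema below can be taken over countable dense subsets. The letter \(C\) denotes constants that depend only on \(h\), \(A\), \(\rho\) and the degree \(k\ge1\), and may change from line to line. We put
\[
\delta^2=\frac nm+\frac n{d^k}+\frac m{d^{k+1}} .
\]

## 3 Networks with a limited complexity on high-dimensional samples

In this section we show that on most of the inputs, every network with \(n\) units and squared norm \(O(m)\) is close to an element of \(\mathcal H_k\), provided that \(\delta\) is small. We begin with the terms of bounded degree in (1).

Let \(J=8(k+1)\). Let \(\mathcal P\) be the space of polynomials \(P(x)=\sum_{j\le J}\langle P_j,x^{\otimes j}\rangle\) with symmetric coefficients. It carries the inner product \(\langle P,Q\rangle=\sum_j\langle P_j,Q_j\rangle\), the associated norm \(\|P\|_F\), and the norm \(\|P\|_\vee=\max_j\|P_j\|_\vee\).

**Proposition 3.1** *For every \(P\in\mathcal P\) there is a unique polynomial \(\pi P\) of degree at most \(k\) such that \(RP=P-\pi P\) satisfies \(\int\nabla^sRP\,d\mu=0\) for \(s=0,\dots,k\). The map \(\pi\) is a linear projection, and:*

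*(i) \(\|RP\|_F\le C\|P\|_F\) and \(\|RP\|_\vee\le C\|P\|_\vee\);*

*(ii) if \(P_j=0\) for all \(j\le k\), then \(\|\pi P\|_F\le Cd^{-1/2}\|P\|_F\);*

*(iii) \(\int|\nabla RP|^2d\mu\le Cd^{-k}\|P\|_F^2\) and \(\int(RP)^2d\mu\le Cd^{-k-1}\|P\|_F^2\).*

**Proof.** Let \(M_t=\int x^{\otimes t}d\mu\), and write \(S[M_t]\) for the contraction of a symmetric tensor \(S\) with \(M_t\). The conditions on \(Q=\pi P\) read
\[
Q_s=\sum_{j=s}^J\binom jsP_j[M_{j-s}]-\sum_{j=s+1}^k\binom jsQ_j[M_{j-s}],\qquad s=k,\dots,0 .
\]
This recursion determines \(Q\) uniquely and linearly.

(i) Contraction with \(x^{\otimes t}\), \(x\in B\), increases neither norm. By averaging, the same is true of contraction with \(M_t\). The recursion gives both bounds.

(ii) In the first sum only terms with \(j>s\) remain. We have \(M_1=0\), and for \(t\ge2\), by (2),
\[
\|M_t\|_F^2=\iint(x\cdot x')^t\,d\mu\,d\mu\le\iint(x\cdot x')^2\,d\mu\,d\mu\le\rho/d .
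\]
It remains to use \(\|S[M_t]\|_F\le\|S\|_F\|M_t\|_F\) in the recursion.

(iii) Applying (2) to each partial derivative gives
\[
\int\|\nabla^sRP\|_F^2\,d\mu\le\frac\rho d\int\|\nabla^{s+1}RP\|_F^2\,d\mu\qquad(s\le k).
\]
Finally, \(\|\nabla^{k+1}RP\|_F\le C\|P\|_F\) on \(B\). ∎

Let \(\sigma_1,\dots,\sigma_m\) be independent random signs, independent of the inputs. Define a random element \(T\) of \(\mathcal P\) by
\[
\langle T,P\rangle=\sum_{i=1}^m\sigma_i\,RP(x_i)\qquad(P\in\mathcal P).
\]
Put \(v=m/d^{k+1}\) and \(\theta=1+vd\).

The factor \(1/d\) in the next estimate is what will cancel the \(d\) parameters of a hidden unit. The proof conditions on the maximizer, as in [22], and tests \(T\) against its conditional mean, as in proofs of level-\(k\) inequalities [19]. The point is that the conditional mean inherits the small injective norm of \(T\), although the maximizer need not. This makes (3) applicable.

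**Proposition 3.2** *For every nonempty finite subset \(\mathcal F\) of the unit ball of \((\mathcal P,\|\cdot\|_F)\),*
\[
\mathbb E\max_{P\in\mathcal F}\langle T,P\rangle\le C\sqrt{\frac{\theta\log|\mathcal F|}d}\, .
\]

**Proof.** By Proposition 3.1(i), the Hessian of \(RP\) has operator norm at most \(C\|P\|_\vee\) on \(B\). Apply (3) to \(\pm RP\), and use Proposition 3.1(iii) and independence. This yields a constant \(C_1\) such that
\[
\log\mathbb E\,e^{\langle T,P\rangle}\le C_1v\|P\|_F^2\qquad\text{whenever }\|P\|_\vee\le d/C_1 . \tag{4}
\]

We first bound \(\|T\|_\vee\). Take a \(1/(2J)\)-net of the unit sphere with at most \((1+4J)^d\) points. Let \(\mathcal U\) consist of the polynomials \(\pm(u_1\cdot x)\cdots(u_j\cdot x)\) with \(0\le j\le J\) and all \(u_i\) in the net. Then \(\log|\mathcal U|\le Cd\), and \(\|U\|_\vee\le\|U\|_F\le1\) for \(U\in\mathcal U\). By multilinearity, \(\|T\|_\vee\le2\max_{U\in\mathcal U}\langle T,U\rangle\). For \(0<t\le d/C_1\), (4) gives
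\[
\mathbb E\max_U\langle T,U\rangle\le\frac1t\log\sum_U\mathbb E\,e^{t\langle T,U\rangle}\le\frac{Cd}t+C_1vt .
\]
With \(t=d/(C_1\sqrt\theta)\) we obtain
\[
\mathbb E\|T\|_\vee\le C\sqrt\theta . \tag{5}
\]

Now let \(P^*\) maximize \(\langle T,P\rangle\) over \(\mathcal F\), with ties broken by a fixed order. For each \(P\) with \(p_P=\Pr(P^*=P)>0\), put
\[
T_P=\mathbb E[T\mid P^*=P],\qquad t_P=\frac1{C_1(2v+\|T_P\|_\vee/d)} .
\]
The polynomial \(t_PT_P\) is deterministic and satisfies the condition in (4). Also \(C_1vt_P\le1/2\). By Jensen's inequality,
\[
t_P\|T_P\|_F^2=\mathbb E\big[\langle T,t_PT_P\rangle\mid P^*=P\big]
\le\log\frac{\mathbb E\,e^{\langle T,t_PT_P\rangle}}{p_P}
\le\log\frac1{p_P}+\frac{t_P}2\|T_P\|_F^2 .
\]
Hence \(\|T_P\|_F^2\le(2/t_P)\log(1/p_P)\). By the Cauchy–Schwarz inequality,
\[
\mathbb E\langle T,P^*\rangle=\sum_Pp_P\langle T_P,P\rangle
\le\Big(\sum_P\frac{2p_P}{t_P}\Big)^{1/2}\Big(\sum_Pp_P\log\frac1{p_P}\Big)^{1/2}.
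\]
The last sum is at most \(\log|\mathcal F|\). By convexity, \(\sum_Pp_P\|T_P\|_\vee\le\mathbb E\|T\|_\vee\). So by (5), the sum preceding it is at most \(C(v+\sqrt\theta/d)\le C\theta/d\). ∎

Let \(\Sigma_n\) be the set of \(P\in\mathcal P\) all of whose coefficients \(P_j\) have rank at most \(n\). We need a net for \(\Sigma_n\) that requires no bound on the weights. Nets of the same size for low-rank tensors appear in [26, Lemma C.2], and we include a short argument.

**Proposition 3.3** *For every positive integer \(n\),*
\[
r_n:=\mathbb E\sup\{\langle T,P\rangle:P\in\Sigma_n,\ \|P\|_F\le1\}\le C\sqrt{n\theta}\, .
\]

**Proof.** The set \(\Sigma_n\) is a symmetric cone. It is the image of \(\mathbb R^p\), \(p=(J+1)n(d+1)\), under a polynomial map of degree at most \(J+1\). If the half-spaces \(\{Q\in\mathcal P:\langle P,Q\rangle>0\}\), \(P\in\Sigma_n\), shatter \(D\ge p\) points, then \(2^D\le(8e(J+1)D/p)^p\) by (a). So their VC dimension is at most \(Cnd\).

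Let \(\mathcal F\) be a maximal set of unit vectors in \(\Sigma_n\) with mutual distances greater than \(1/2\). Under the standard Gaussian measure on \(\mathcal P\), the symmetric difference of two such half-spaces has measure equal to the angle between their normals divided by \(\pi\). This exceeds \(1/7\), so (b) gives \(\log|\mathcal F|\le Cnd\).

Every unit vector in \(\Sigma_n\) is the sum of an element of \(\mathcal F\) and an element of \(\Sigma_{2n}\) of norm at most \(1/2\). Proposition 3.2 therefore gives
\[
r_n\le C\sqrt{n\theta}+\tfrac12r_{2n}\qquad\text{for all }n .
\]
Since \(r_n\le\mathbb E\|T\|_F<\infty\) for all \(n\), iteration yields \(r_n\le C\sqrt{n\theta}\sum_{s\ge0}2^{-s/2}\). ∎

We now pass from polynomials to networks.

**Theorem 3.4** *Let \(m\le d^{k+1}\). There is a linear projection \(\Pi\) of \(\mathcal H_K\) onto \(\mathcal H_k\), depending only on \(K\), \(\mu\) and \(k\), such that:*

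*(i) \(\|\Pi f-f_{\le k}\|_K\le Cd^{-1/2}\|f_{>k}\|_K\) for every \(f\in\mathcal H_K\);*

*(ii) for every \(n\), with probability at least \(1-e^{-\sqrt n}\), all \(f\in\mathrm{span}_nG_K\) satisfy*
\[
\frac1m\sum_{i=1}^m|f(x_i)-\Pi f(x_i)|\le\frac{C\delta}{\sqrt m}\,\|f_{>k}\|_K .
\]

**Proof.** Write \(f_{\le J}=wP\) with \(P\in\mathcal P\), and set \(\Pi f=w\,\pi P\). Since \(\|Q\|_F\le\|wQ\|_K\le C\|Q\|_F\) for \(Q\in\mathcal P\), part (i) follows from Proposition 3.1(ii).

For (ii), let \(Z\) be the supremum of \(\sum_i|f(x_i)-\Pi f(x_i)|\) over all \(f\) with \(\|f\|_K\le1\) whose tensors \(S_j\) have rank at most \(n\). Replacing \(f\) by \(f_{>k}\) preserves both \(f-\Pi f\) and the rank condition. So it suffices to prove \(Z\le C\delta\sqrt m\) with the stated probability. The summands are bounded by \(C\), and \(\delta\sqrt m\ge\sqrt n\). By (c), it is therefore enough to show that \(\mathbb EZ\le C\delta\sqrt m\). We treat separately the two terms of
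\[
f-\Pi f=w\,RP+f_{>J}.
\]

In the first term, \(P\in\Sigma_n\) and \(\|P\|_F\le1\). Symmetrization, contraction, and Propositions 3.1(iii) and 3.3 give
\[
\mathbb E\sup_P\sum_i|RP(x_i)|\le m\sup_P\int|RP|\,d\mu+2r_n
\le C\big(md^{-(k+1)/2}+\sqrt{n\theta}\big)\le C\delta\sqrt m .
\]

For the second term, consider the event
\[
|x_i\cdot x_{i'}|\le d^{-1/4}\qquad\text{for all }i\ne i' . \tag{6}
\]
By (2) it fails with probability at most \(m^2e^{-\sqrt d/(2\rho)}\le C/m\). Since \(|f_{>J}|\le A\) on \(B\), its failure contributes at most \(C\) to the expectation.

On (6), for every \(r\ge J/2\) the Gram matrix of the tensors \(x_i^{\otimes r}\) has norm at most \(1+md^{-r/4}\le2\). For \(j>J\), view \(S_j\) as a \(d^{J/2}\times d^{j-J/2}\) matrix. Its rank is at most \(n\), so it has a singular value decomposition \(\sum_{t\le n}s_t\,a_t\otimes b_t\). Then
\[
\sum_i|\langle S_j,x_i^{\otimes j}\rangle|
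\le\sum_ts_t\sum_i|\langle a_t,x_i^{\otimes J/2}\rangle|\,|\langle b_t,x_i^{\otimes(j-J/2)}\rangle|
\le2\sum_ts_t\le2\sqrt n\,\|S_j\|_F .
\]
As \(\sum_j\sqrt{c_j}\,\|S_j\|_F\le1\), we get \(\sum_i|f_{>J}(x_i)|\le2A\sqrt n\le C\delta\sqrt m\). ∎

The event in Theorem 3.4 involves only the inputs. The centers and weights of the network are arbitrary and may depend on the whole sample.

## 4 A Representer Theorem for networks with \(n\) hidden units

We first check that \(\mathcal H_k\) is within reach of networks with \(O(d^{k-1})\) units. The underlying decomposition of polynomials is classical; it was used for fitting data in [6].

**Proposition 4.1** *With closures taken in \(\mathcal H_K\):*

*(i) if \(P\) is a product of \(j\ge0\) linear forms, then \(wP\) lies in the closure of \(\mathrm{span}_{(j+1)2^j}G_K\);*

*(ii) if \(n\ge5^kd^{k-1}\), then \(\mathcal H_k\) lies in the closure of \(\mathrm{span}_nG_K\).*

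**Proof.** For \(u\in B\) and \(|t|<1\), the power series
\[
K(x,tu)/w(tu)=\sum_jt^jc_j\,w(x)(u\cdot x)^j
\]
converges in \(\mathcal H_K\). Its \(j\)-th coefficient is a limit of divided differences with \(j+1\) nodes. By polarization, a product of \(j\) linear forms is a combination of at most \(2^j\) powers \((u\cdot x)^j\). This proves (i).

A homogeneous polynomial of degree \(j\ge1\) is a sum of at most \(d^{j-1}\) products of \(j\) linear forms. Since \(\sum_{j\le k}(j+1)2^j\le5^k\), (ii) follows. ∎

From now on \(|y_i|\le1\) and \(\gamma=\lambda/m\) with \(\lambda>0\). We call \(V\) a *Lipschitz loss* if for \(|y|\le1\) the function \(V(\cdot,y)\) is nonnegative, convex and 1-Lipschitz, and \(V(0,y)\le1\). The absolute value, \(\varepsilon\)-insensitive, hinge and logistic losses are of this kind.

Let \(g_k\) be the unique argminimum of \(\mathcal E\) over \(\mathcal H_k\). By the classical Representer Theorem,
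\[
g_k=\sum_{i=1}^m\alpha_iK_k(\cdot,x_i).
\]
For the square loss, \(\alpha\) solves \((K_k[x]+\lambda I)\alpha=y\), where \(K_k[x]\) is the matrix with entries \(K_k(x_i,x_{i'})\).

**Theorem 4.2** *Let \(n\ge5^kd^{k-1}\) and \(m\le d^{k+1}\). With probability at least \(1-e^{-\sqrt n}\) over the inputs, the following hold simultaneously for all outputs, all Lipschitz losses and all \(\lambda,\varepsilon>0\), with \(\eta=C(1+1/\lambda)\delta^2\):*

*(i) \(\ \mathcal E(g_k)-\eta\le\inf_{f\in\mathrm{span}_nG_K}\mathcal E(f)\le\mathcal E(g_k)\);*

*(ii) every \(f\in\operatorname{argmin}_\varepsilon(\mathrm{span}_nG_K,\mathcal E)\) satisfies \(\gamma\|f-g_k\|_K^2\le2\varepsilon+\eta\).*

**Proof.** The upper bound in (i) follows from Proposition 4.1(ii) and the continuity of \(\mathcal E\).

Write \(g=g_k\). By its optimality, there are subgradients \(z_i\) of \(V(\cdot,y_i)\) at \(g(x_i)\) such that the linear functional
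\[
\Lambda(u)=\frac1m\sum_iz_iu(x_i)+2\gamma\langle g,u\rangle_K
\]
vanishes on \(\mathcal H_k\). Put \(\zeta=\max_i|z_i|\). Let \(f\in\mathrm{span}_nG_K\) and \(t=\sqrt\gamma\,\|f-g\|_K\). Convexity of the loss gives
\[
\mathcal E(f)-\mathcal E(g)\ge t^2+\Lambda(f-g)=t^2+\Lambda(f-\Pi f). \tag{7}
\]
We have \(\|f_{>k}\|_K\le\|f-g\|_K\) and \(\gamma\|g\|_K^2\le\mathcal E(0)\le1\). Also \(\langle g,f-\Pi f\rangle_K=\langle g,f_{\le k}-\Pi f\rangle_K\). So on the event of Theorem 3.4,
\[
|\Lambda(f-\Pi f)|\le C\Big(\frac{\zeta\delta}{\sqrt\lambda}+\frac1{\sqrt d}\Big)t .
\]
Since \(\delta^2\ge n/d^k\ge1/d\), we conclude that
\[
\mathcal E(f)-\mathcal E(g)\ge\frac{t^2}2-C\Big(1+\frac{\zeta^2}\lambda\Big)\delta^2 . \tag{8}
\]
For a Lipschitz loss \(\zeta\le1\), and (8) gives the lower bound in (i). For an \(\varepsilon\)-near argminimum the left side of (8) is less than \(\varepsilon\), by the upper bound in (i). This gives (ii). ∎

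To see the scope of the theorem, let \(m/d\ll n\ll m\), and let \(k\) satisfy \(5^kd^{k-1}\le n\ll d^k\). Then \(m\ll d^{k+1}\) holds automatically, and \(\delta\to0\). An asymptotically optimal network is obtained by solving one convex problem and applying the finite differences of Proposition 4.1. Section 5 shows that the order \(\delta^2\) cannot be improved in general.

For the square loss the residuals have to be bounded first. In return, the conclusion extends to predictions on new inputs.

**Theorem 4.3** *Let \(V\) be the square loss, \(n\ge5^kd^{k-1}\), \(m\le d^{k+1}\) and \(\lambda>0\). Suppose that the pairs \((x_i,y_i)\) are independent, and that \(\mu\) is in addition log-concave or uniform on the sphere. Then with probability at least \(1-e^{-\sqrt n}-2/d\):*

*(i) both conclusions of Theorem 4.2 hold with \(\eta=C(1+1/\lambda)^2(\log d)^{2k+1}\delta^2\);*

*(ii) every \(f\in\operatorname{argmin}_\varepsilon(\mathrm{span}_nG_K,\mathcal E)\) satisfies \(\|f-g_k\|_{L_2(\mu)}^2\le C(1+1/\lambda)(\varepsilon+\eta)\log d\).*

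**Proof.** Inequality (8) holds for the square loss as well, with \(z_i=2(g(x_i)-y_i)\). So (i) reduces to a bound on \(\zeta\).

Let \(\mathcal E^{(i)}\) be \(\mathcal E\) without its \(i\)-th loss term, and let \(g^{(i)}\) minimize it over \(\mathcal H_k\). The inequalities \(\mathcal E(g)\le\mathcal E(g^{(i)})\) and \(\mathcal E^{(i)}(g^{(i)})\le\mathcal E^{(i)}(g)\) imply
\[
|g(x_i)-y_i|\le|g^{(i)}(x_i)-y_i| .
\]

Let \(\Gamma\) and \(\Gamma_N\) be the true and empirical second-moment operators of \(N\) independent copies of a random vector in the unit ball of a separable Hilbert space. By [21, Lemma 3.6], \(\Gamma\preceq2\Gamma_N+(9/N)\log(N/\xi)\,I\) with probability at least \(1-\xi\). Apply this to the vectors \(K(\cdot,x_j)/A\), \(j\ne i\), with \(\xi=1/(md)\). With probability at least \(1-1/d\), for all \(i\) and all \(u\in\mathcal H_K\),
\[
\|u\|_{L_2(\mu)}^2\le\frac4m\sum_{j\ne i}u(x_j)^2+\frac{C\log d}m\|u\|_K^2 . \tag{9}
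\]
(For \(m\le4\) this is trivial.) Since \(\mathcal E^{(i)}(g^{(i)})\le1\), it follows that \(\|g^{(i)}\|_{L_2(\mu)}^2\le C(1+1/\lambda)\log d\).

Polynomials of degree at most \(k\) satisfy \(\|P\|_{L_q(\mu)}\le Cq^k\|P\|_{L_2(\mu)}\) for \(q\ge2\); see [8] for log-concave measures and [2] for the sphere. The polynomial \(g^{(i)}/w\) is independent of \(x_i\). By Markov's inequality with \(q=2+\log(md)\), with probability at least \(1-1/d\),
\[
|g^{(i)}(x_i)|\le C(\log d)^k\|g^{(i)}\|_{L_2(\mu)}\qquad\text{for all }i .
\]
Thus \(\zeta^2\le C(1+1/\lambda)(\log d)^{2k+1}\), which proves (i).

For the square loss, the term \(\frac1m\sum_i(f(x_i)-g(x_i))^2\) can be added to the right sides of (7) and (8). For an \(\varepsilon\)-near argminimum this term is therefore at most \(\varepsilon+\eta\). Now (9) with \(u=f-g\) gives (ii). ∎

## 5 Fitting noisy data with a limited number of hidden units

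In this section \(d\to\infty\), while \(h\), \(A\), \(\rho\) and an integer \(\ell\ge1\) are fixed. On the sphere, the infimum studied in [15] can now be computed.

**Corollary 5.1** *Let \(\mu\) be uniform on the sphere, \(V\) be the square loss, \(\lambda>0\) be fixed, and the pairs \((x_i,y_i)\) be independent. Let \(m=\lfloor d^b\rfloor\) with \(\ell<b<\ell+1\), and let \(n=\lfloor d^a\rfloor\). Denote by \(e_\ell\) the least mean square error on the sample of a polynomial of degree at most \(\ell\). Then, in probability,*
\[
\inf_{f\in\mathrm{span}_nG_K}\mathcal E(f)=\frac{\lambda\,e_\ell}{\lambda+\kappa}+o(1),\qquad
\kappa=\begin{cases}0&\text{if }\ell-1<a<\ell,\\ c_{\ell+1}&\text{if }\ell<a<b,\\ \sum_{j>\ell}c_j&\text{if }a\ge b.\end{cases}
\]

**Proof.** In the first two cases, use Theorem 4.3 with \(k=\ell\) and \(k=\ell+1\), respectively. In the third, use the classical Representer Theorem, and put \(k=\infty\) and \(K_\infty=K\). In each case the infimum equals
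\[
\frac\lambda m\,y^{\top}(K_k[x]+\lambda I)^{-1}y+o(1).
\]
We analyze this matrix as in [11]. All matrix errors are in the operator norm.

By (6), any terms of degree \(j>8(\ell+1)\) contribute \((\sum c_j)I+o(1)\), the sum being over those terms. Let \(Q_r\) be the Gegenbauer polynomials of the sphere, normalized by \(Q_r(1)=1\). Each remaining power \(t^j\) is a convex combination of \(Q_0,\dots,Q_j\), in which the weight of \(Q_j\) tends to 1. For fixed \(r>b\), the matrix \((Q_r(x_i\cdot x_{i'}))\) tends to \(I\) in probability [11, Proposition 3]. By the addition theorem,
\[
K_k[x]=Y\Delta Y^{\top}+\kappa I+o(1).
\]
Here the \(N=O(d^\ell)\) columns of \(Y\) list the values at the inputs of an orthonormal basis of the spherical harmonics of degree at most \(\ell\). The matrix \(\Delta\) is diagonal, with entries at least \(1/(Cd^\ell)\).

The rows of \(Y\) are independent and isotropic, with squared norm \(N\), and \(m\gg N\log N\). So \(Y^{\top}Y/m=I+o(1)\) by the matrix Chernoff inequality [25]. Hence \(Y\Delta Y^{\top}\) has the same range as \(Y\), and its nonzero eigenvalues tend to infinity. Up to \(o(1)\), the matrix \((K_k[x]+\lambda I)^{-1}\) is therefore \((\lambda+\kappa)^{-1}\) times the projection onto the orthogonal complement of that range. The projection of \(y\) has squared norm \(me_\ell\), and \(|y|^2\le m\). ∎

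So the infimum decreases in steps. Nothing happens at \(n\approx m/d\), where the parameters begin to outnumber the data. If \(e_\ell\) stays away from zero, as it does for noisy outputs, a fixed gap to the global minimum remains for every \(a<b\).

We finally ask how large the stabilizer must be if the network is required to fit the noise. Put
\[
\nu(n)=\inf\Big\{\|f\|_K^2:\ f\in\mathrm{span}_nG_K,\ \ \frac1m\sum_i|f(x_i)-y_i|\le\frac14\Big\}.
\]

**Theorem 5.2** *Let the \(y_i\) be independent uniform signs, independent of the inputs. Suppose that \(m/d^\ell\to\infty\), \(m/d^{\ell+1}\to0\) and \(nd/m\to\infty\). Then, with probability tending to 1:*

*(i) \(\nu(n)\ge C^{-1}m\max(1,d^\ell/n)\);*

*(ii) if \(\mu\) is uniform on the sphere, \(\nu(n)\le Cm\max(1,d^\ell/n)\).*

**Proof.** (i) Let \(f\) be a network with mean error at most \(1/4\), and let \(\bar f\) be \(f\) clipped to \([-1,1]\). Then \(\frac1m\sum_iy_i\bar f(x_i)\ge3/4\). By contraction, the supremum of this average over the ball \(\|f\|_K\le\sqrt m/(2A)\) has expectation at most \(1/2\). By the bounded differences inequality it is below \(3/4\) with probability tending to 1. This gives the known bound \(\nu(n)\ge m/(4A^2)\).

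Next, \(\dim\mathcal H_\ell\le(d+1)^\ell=o(m)\). By Sauer's lemma, the functions \(u\in\mathcal H_\ell\) produce only \(e^{o(m)}\) sign vectors on the inputs, where zero is counted as negative. By Hoeffding's inequality, each of these agrees with \(y\) in more than \(2m/3\) places with probability at most \(e^{-m/18}\). Every disagreement forces \(|u(x_i)-y_i|\ge1\). So with probability tending to 1,
\[
\frac1m\sum_i|u(x_i)-y_i|\ge\frac13\qquad\text{for all }u\in\mathcal H_\ell . \tag{10}
\]
Apply this to \(u=\Pi f\), and use Theorem 3.4 with \(k=\ell\), noting that \(n\to\infty\). We obtain \(1/12\le C\delta\|f\|_K/\sqrt m\). For large \(d\) the hypotheses give \(\delta^2\le3n/d^\ell\). Hence \(\|f\|_K^2\ge md^\ell/(Cn)\).

(ii) Let \(n'=\min(n,d^\ell)\) and \(q=\lfloor(n')^{1/\ell}/(12\ell)\rfloor\), so that \(q\to\infty\). Choose disjoint sets of coordinates \(I_0,\dots,I_\ell\), with \(|I_0|=\lfloor d/2\rfloor\) and the others of size \(q\). Let \(\phi(x)\in\mathbb R^N\) list the monomials that contain one coordinate from each set. Then \(N=\lfloor d/2\rfloor q^\ell\ge dn'/C\), so \(m/N\to0\).

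These monomials are orthogonal in \(L_2(\mu)\) and have equal norms, and
\[
\tau:=\int|\phi|^2d\mu=\frac N{d(d+2)\cdots(d+2\ell)} .
\]
The quantity \(|\phi(x)|^2\) is the product of the squared lengths of the \(\ell+1\) blocks of \(x\). By the law of large numbers, \(|\phi|^2/\tau\to1\) in probability. Being nonnegative with mean 1, it also converges in \(L_1\).

Put \(\Theta=\tau^{-1}\sum_jy_j\phi(x_j)\) and \(f(x)=w(x)\,\Theta\cdot\phi(x)\). Then
\[
f(x_i)-y_i=y_i\Big(\frac{|\phi(x_i)|^2}\tau-1\Big)+\frac1\tau\sum_{j\ne i}y_j\,\phi(x_j)\cdot\phi(x_i),
\]
and the last term has second moment \((m-1)/N\to0\). So the mean error of \(f\) tends to 0 in probability. When it is at most \(1/8\),
\[
c_{\ell+1}\|f\|_K^2\le|\Theta|^2=\frac1\tau\sum_iy_if(x_i)\le\frac{2m}\tau\le\frac{Cmd^\ell}{n'} .
\]
Finally, \(f/w\) is a sum of \(q^\ell\) products of \(\ell+1\) linear forms, and \((\ell+2)2^{\ell+1}q^\ell\le n\). By Proposition 4.1(i), \(f\) is a limit in \(\mathcal H_K\) of networks with \(n\) units. ∎

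The same construction shows that the rate in Theorem 4.2(i) is sharp. In the setting of Theorem 5.2(ii), take \(n\le d^\ell\), \(k=\ell\), \(\lambda=1\) and the absolute value loss. Let \(f\) be the function just constructed, with \(\lfloor n/2\rfloor\) in place of \(n\). It is orthogonal to \(g_\ell\). For large \(d\) and \(0\le t\le1\), the function \((1-t)g_\ell+tf\) lies in the closure of \(\mathrm{span}_nG_K\). By convexity and (10), with probability tending to 1,
\[
\mathcal E\big((1-t)g_\ell+tf\big)\le(1-t)\mathcal E(g_\ell)+\frac t4+\frac{Ct^2d^\ell}n
\le\mathcal E(g_\ell)-\frac t{12}+\frac{Ct^2d^\ell}n .
\]
Choosing \(t\) to be a small multiple of \(n/d^\ell\) gives a gain of order \(n/d^\ell\ge\delta^2/3\).

Three sizes thus govern learning from noisy data when \(d^\ell\ll m\ll d^{\ell+1}\). Slightly more than \(m/d\) units suffice to fit the data. Order \(d^\ell\) units are necessary and sufficient to fit them with a stabilizer of the least possible order. The global minimum of the regularized error requires \(m^{1-o(1)}\) units. The limit of the infimum when \(n\) is proportional to \(m\) or to \(d^k\) is not determined here.

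## References

[1] F. Bach. Sharp analysis of low-rank kernel matrix approximations. COLT, 2013.

[2] W. Beckner. Sobolev inequalities, the Poisson semigroup, and analysis on the sphere \(S^n\). *Proc. Natl. Acad. Sci. USA* 89, 1992.

[3] S. G. Bobkov, G. P. Chistyakov, F. Götze. Second order concentration on the sphere. *Commun. Contemp. Math.* 19, 2017. arXiv:1502.04178.

[4] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[5] S. Bubeck, R. Eldan, Y. T. Lee, D. Mikulincer. Network size and weights size for memorization with two-layers neural networks. arXiv:2006.02855, 2020.

[6] S. Bubeck, Y. Li, D. Nagaraj. A law of robustness for two-layers neural networks. COLT, 2021.

[7] S. Bubeck, M. Sellke. A universal law of robustness via isoperimetry. NeurIPS, 2021.

[8] A. Carbery, J. Wright. Distributional and \(L^q\) norm inequalities for polynomials over convex bodies in \(\mathbb R^n\). *Math. Res. Lett.* 8, 2001.

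[9] F. Cucker, S. Smale. On the mathematical foundations of learning. *Bull. Amer. Math. Soc.* 39, 2002.

[10] E. Dohmatob. Fundamental tradeoffs between memorization and robustness in random features and neural tangent regimes. arXiv:2106.02630, 2021.

[11] B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. *Ann. Statist.* 49, 2021. arXiv:1904.12191.

[12] F. Girosi, M. Jones, T. Poggio. Regularization theory and neural networks architectures. *Neural Computation* 7, 1995.

[13] P. W. Goldberg, M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18, 1995.

[14] D. Haussler. Sphere packing numbers for subsets of the Boolean \(n\)-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A* 69, 1995.

[15] V. Kůrková, M. Sanguineti. Learning from data by neural networks with a limited complexity.

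[16] V. Kůrková, M. Sanguineti. Learning with generalization capability by kernel methods of bounded complexity. *J. Complexity* 21, 2005.

[17] S. Mei, T. Misiakiewicz, A. Montanari. Generalization error of random feature and kernel methods: hypercontractivity and kernel matrix concentration. *Appl. Comput. Harmon. Anal.* 59, 2022.

[18] A. Montanari, Y. Zhong. The interpolation phase transition in neural networks: memorization and generalization under lazy training. *Ann. Statist.* 50, 2022.

[19] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[20] A. Rudi, R. Camoriano, L. Rosasco. Less is more: Nyström computational regularization. NIPS, 2015.

[21] A. Rudi, G. D. Canas, L. Rosasco. On the sample complexity of subspace learning. NIPS, 2013. Extended version arXiv:1408.5032.

[22] D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS, 2016.

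[23] S. Shalev-Shwartz, Y. Singer, N. Srebro, A. Cotter. Pegasos: primal estimated sub-gradient solver for SVM. *Math. Program.* 127, 2011.

[24] Y. Shmalo. A law of robustness for two-layer neural networks with arbitrary weights. arXiv:2607.07778, 2026.

[25] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.

[26] Z. Zhou, Y. Zhu. Sharp spectral norm concentration and regularization of sparse random tensors. arXiv:2609.20520, 2026.
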